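\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\hist}{hist}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}

\begin{document}

\title{Shuffle-Private Aggregation with Malicious Users: One Shuffler Can Validate Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-round aggregation in the shuffle model of differential privacy when $t=\eta n$ of the $n$ users send arbitrary messages, limited only in number. It has been suggested that high-dimensional aggregation then requires either many shufflers or an aggregator that validates inputs. We show that one shuffler suffices. For every finite set of legal integer vectors, we construct a protocol that reveals only the sum of the honest inputs. For $\eta$ up to an absolute constant, any attack changes its output by adding or subtracting at most $8t$ legal inputs. The protocol needs no secret setup or computational assumption, and its communication is polynomial in the number of legal inputs. Together with a new lower bound, it shows that the minimax error of $d$ counting queries is $\tilde{\Theta}(\min\{1,\eta+\sqrt{d}/(n\epsilon)+\eta\sqrt{d}/(\epsilon\sqrt{n})\})$. In contrast, every protocol that stays private when some of a user's messages are lost has error $\tilde{\Omega}(\min\{1,\eta\sqrt{d}\})$.
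\end{abstract}

\section{Introduction}

The shuffle model \cite{bittau,cheu19,erlingsson} offers differential privacy (DP) \cite{dmns} without a trusted curator. Each user turns its data into messages, and a shuffler hides who sent what before an analyzer sees them. If everybody follows the protocol, sums can be computed about as accurately as by a curator \cite{balle,ghazi,asi}. In a deployment, however, some users will send whatever messages suit them. Such manipulation is very damaging under local DP \cite{csu}, and anonymity makes it harder to trace.

A shuffler can cap the number of messages from each user, but it does not inspect them. A user can therefore send messages that no legal input would produce, or spend its whole allowance on one coordinate. Asi et al.\ \cite{asi} show that, for a large class of protocols, one malicious user can add squared error $\tilde{\Omega}(d)$ to a sum of unit vectors. Lying about its input would move the sum by at most $2$. They restore robustness with many separately rate-limited shufflers, explain why this is costly, and suggest that a shuffler may be no substitute for an aggregator that validates inputs, such as Prio \cite{prio}. Their bound concerns analyzers that add up the messages. It leaves open whether some protocol with a single shuffler can restrict malicious users to the effect of legal inputs, for an arbitrary notion of legality.

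We construct such a protocol and determine the optimal error for counting queries. The question is also motivated by the heavy-tailed mean estimator of Zhao et al.\ \cite{zhao}, in which one random division into groups serves two purposes. Shuffling hides which group holds a sample, and this gives privacy. The estimator needs only most groups to be correct, uniformly over exponentially many directions, and this gives robustness. Our protocol also uses groups, but lets the hidden choice of groups carry the input itself. There are two main results.

\emph{1) Lower bounds.} Let $\eta$ be the fraction of malicious users. For $d$ counting queries, every protocol has error $\Omega(\eta+\sqrt{d}/(n\epsilon)+\eta\sqrt{d}/(\epsilon\sqrt{n}))$, up to the trivial cap. If privacy survives the loss of some of a user's messages, then the error is also $\tilde{\Omega}(\eta\sqrt{d})$, however many messages are sent. This rules out the usual approach of amplifying and composing independent reports.

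\emph{2) Hidden grouping.} Each user joins several groups, chosen according to a random label of its input. The sizes of the groups are public, but they reveal almost nothing about the inputs. The groups jointly release the sum, and an attacker can forge a label only by corrupting all of its groups. We prove that $t$ malicious users can add or subtract at most $8t$ legal inputs. With Gaussian noise, this gives a private mean estimator for every norm. For counting queries it matches the first lower bound up to logarithmic factors.

\begin{table}[t]
\centering
\small
\begin{tabular}{c|c|c}
\hline
Source & Shufflers & Error caused by malicious users\\
\hline
Randomized response per coordinate \cite{cheu19} & one & $\eta d$\\
The same, with a limit per coordinate as in \cite{asi} & $d$ & $\eta$\\
Hierarchical defense \cite{wang} & one per tree node & $\eta\sqrt{d}$\\
\textbf{Hidden grouping} & one & $\eta$\\
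\hline
Lower bound, loss-tolerant protocols & one & $\eta\sqrt{d}$\\
Lower bound, all protocols & one & $\eta$\\
\hline
\end{tabular}
\caption{Manipulation of $d$ counting queries with $\epsilon=1$ and $n\geq d$, up to logarithmic factors. The first three rows specialize the cited methods to this task.}\label{tab}
\end{table}

Table \ref{tab} compares these bounds. Our result is information-theoretic, and the protocol is not practical. The number of messages is polynomial in the size of the input domain, hence exponential in $d$ for counting queries. The analyzer uses exhaustive search, and the tolerated fraction of malicious users is a very small constant.

\section{Related Work}

\textbf{Manipulation of private protocols.} \cite{csu} proves general lower bounds in the local model. Poisoning-resistant frequency estimation in the shuffle model and its variants is studied in \cite{cz,murakami,wu}. The works closest to ours are \cite{asi}, discussed above, and \cite{wang}. The latter handles general additive queries without a cap on messages, by assigning users to a tree of shufflers. Its bound multiplies the privacy error by the number of attackers and by logarithmic factors. Input validation is available with several non-colluding servers \cite{prio,talwar}.

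\textbf{Secure computation from anonymity.} The split-and-mix protocol \cite{ikos,balle,ghazi} reveals only a sum, but one forged message can change that sum arbitrarily. Additive randomized encodings \cite{halevi,bitansky} extend it to general functions. Their correctness guarantees concern users who follow the protocol.

\textbf{Techniques.} Random grouping also appears in \cite{zhao}, but we use none of its theorems. Our proofs adapt soft covering \cite{wyner}, subset-sum hashing \cite{in,ikos}, polynomial secret sharing \cite{bgw}, the transitivity argument from low-degree testing \cite{rs}, and the $\ell_1$ isometry of expanders \cite{berinde}. The lower bounds use a correlation attack in the style of \cite{buv}. As in \cite{balcer,cu}, the attacker simulates some of the users itself.

\section{Preliminaries}

A protocol for $n$ users consists of a randomizer $\mathcal{R}$ and an analyzer. The randomizer maps an input to a multiset of at most $Q$ messages from a countable alphabet, and $Q$ is called the \emph{quota}. We identify multisets with their count vectors. The \emph{transcript} of $m$ honest users is
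\[
T(\mathbf{x}_1,\ldots,\mathbf{x}_m)=\sum_{i=1}^m\mathcal{R}(\mathbf{x}_i),
\]
where the users run $\mathcal{R}$ independently. We write $\TV$ for total variation distance, and $\lesssim$ hides absolute constants. Two random variables are \emph{$(\epsilon,\delta)$-close} if $\Prob(Z\in S)\leq e^\epsilon\Prob(Z'\in S)+\delta$ for every event $S$, and likewise with $Z$ and $Z'$ exchanged.

\begin{defi}\label{def:dp}
(Robust shuffle privacy \cite{balcer}) A protocol is $(\epsilon,\delta)$-DP if, for every $n/2\leq m\leq n$, the transcripts of two $m$-tuples that differ in one input are $(\epsilon,\delta)$-close.
\end{defi}

By post-processing, this protects the honest users when up to half of all users collude with the analyzer.

In an \emph{attack by $t$ users}, the other $m=n-t$ users produce a transcript $T$. The attacker sees $T$ and chooses a multiset $J$ with $\norm{J}_1\leq tQ$. The analyzer receives $T+J$ and outputs an estimate $\hat{\mu}$ of the honest mean $\mu=(1/m)\sum_{i=1}^m\mathbf{x}_i$. Throughout, $\eta=t/n$.

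\begin{defi}
A protocol answers $d$ counting queries with error $\alpha$ against $t$ users if $\Prob(\norm{\hat{\mu}-\mu}_\infty\leq\alpha)\geq 0.9$ for all honest inputs in $\{-1,1\}^d$ and all attacks by $t$ users.
\end{defi}

The following lemma collects the standard tools that we use.

\begin{lem}\label{lem:facts}
Let $0<\epsilon\leq1$.

(1) (Gaussian mechanism, \cite{dr}) Adding $\mathcal{N}(0,\sigma^2\mathbf{I})$ to a function of $\ell_2$ sensitivity $D$ is $(\epsilon,\delta)$-DP if $\sigma>D\sqrt{2\ln(1.25/\delta)}/\epsilon$.

(2) (Leftover hashing, \cite{ill}) Let $\Lambda$ be a random map into a finite set $\mathbb{G}$ under which distinct points collide with probability at most $1/|\mathbb{G}|$. If $c$ is uniform on $k$ points and $U$ is uniform on $\mathbb{G}$, then $\E_\Lambda\TV(\Lambda(c),U)\leq\frac12\sqrt{|\mathbb{G}|/k}$.

(3) (Efron--Stein and bounded differences, \cite{blm}) Let $f$ be a function of independent variables. If $f_i$ does not depend on the $i$-th variable, then $\Var f\leq\sum_i\E(f-f_i)^2$. If changing the $i$-th variable changes $f$ by at most $c_i$, then $\Prob(f>\E f+u)\leq\exp(-2u^2/\sum_ic_i^2)$.

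(4) If $Z,Z'\in[-b,b]$ are $(\epsilon,\delta)$-close, then $\E Z\leq\E Z'+2\epsilon\E|Z'|+2\delta b$.
\end{lem}

Part (4) follows by integrating the tails of the positive and negative parts. We now state the benchmark for our protocol.

\begin{thm}\label{thm:lower}
Let $\epsilon\leq1$, $\delta\leq\epsilon/\sqrt{nd}$ and $1\leq t\leq n/4$. If an $(\epsilon,\delta)$-DP protocol with any quota answers $d$ counting queries with error $\alpha$ against $t$ users, then
\begin{equation}
\alpha\gtrsim\min\left\{1,\ \eta+\frac{\sqrt{d}}{n\epsilon}+\frac{\eta\sqrt{d}}{\epsilon\sqrt{n}}\right\}.
\label{eq:lower}
\end{equation}
\end{thm}

The first two terms of the sum are also paid by a trusted curator. The third reflects that the users generate the privacy noise, so malicious users can bias their share of it.

The proof turns a robust analyzer into Lipschitz statistics of the transcript. Let $B$ be the transcript of $\lfloor n/2\rfloor$ users holding the all-ones vector, and let $\mathbf{x}$ be independent and uniform on $\{-1,1\}^d$.

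\begin{lem}\label{lem:witness}
Suppose that a protocol answers $d$ counting queries with error $\alpha\leq1/8$ against $t$ users, where $1\leq t\leq n/4$. Then $\alpha\geq\eta$. Moreover, there is a map $F$ from multisets to $[0,tQ]^d$, each coordinate of which is $1$-Lipschitz for $\norm{\cdot}_1$, such that
\begin{equation}
\Delta:=\E\langle\mathbf{x},F(B+\mathcal{R}(\mathbf{x}))\rangle\geq\frac{0.15\,\eta Qd}{\alpha}.
\label{eq:witness}
\end{equation}
\end{lem}

Privacy limits the correlation $\Delta$, and Theorem \ref{thm:lower} follows. Both proofs are in Appendix \ref{app:lower}.

\section{Loss-Tolerant Protocols}

A direct way to use shuffling is to send several independent, weakly private reports, amplify the privacy of each \cite{erlingsson,fmt}, and compose. Such a guarantee still holds if some reports of a user never arrive, since the composition then has fewer terms. This property alone forces a large error. View the output of $\mathcal{R}$ as $Q$ slots, some of which may be empty.

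\begin{defi}
A protocol is \emph{loss-tolerant} $(\epsilon,\delta)$-DP if, for every $l\leq Q$, Definition \ref{def:dp} holds when the user whose input changes delivers only a uniformly random set of $l$ of its slots.
\end{defi}

\begin{thm}\label{thm:loss}
If the protocol in Theorem \ref{thm:lower} is loss-tolerant, then
\begin{equation}
\alpha\gtrsim\min\left\{1,\ \eta\sqrt{\frac{d}{\ln(nd)}}\right\}.
\label{eq:loss}
\end{equation}
\end{thm}

The proof, in Appendix \ref{app:loss}, adds a user's messages one at a time. If $\Delta$ were large, then single messages would move $F$ in the direction of $\mathbf{x}$, and an observer could detect this by deleting them. For $n\epsilon^2\geq d$, the bounds \eqref{eq:lower} and \eqref{eq:loss} can differ by almost $\sqrt{d}$. The next section shows that the smaller one is the true rate.

\section{Hidden Grouping Method}

We first construct a protocol for exact summation, and then add noise to obtain DP.

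\subsection{Intuition}

Give each legal input many labels, and give each label a public set of $s$ groups. A user picks a random label of its input and joins the groups of that label. The average group has constant size, so an attack by $t$ users should damage only $O(ts)$ groups. If the sets expand, the damaged groups fully contain only $O(t)$ labels. On the other hand, the honest users fill most of the groups, and very many choices of labels explain the same group sizes. Thus a few labels are identifiable from their groups, while many labels are not.

It remains to release the sum without releasing the labels. Each group has a secret state, which is the sum of random states chosen by its members. For each pair of groups, the analyzer learns only a discrepancy between their states. These discrepancies determine the sum, and they are redundant enough that a label can be forged only if all its groups are damaged.

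This part of the protocol is linear over a finite field, so an attacker could still multiply one label by a huge coefficient. To prevent this, users also send plain \emph{tickets} to their groups. A large coefficient then requires many tickets, which exceeds the quota.

\subsection{The Summation Algorithm}

\begin{thm}\label{thm:sum}
There is an absolute constant $c_0>0$ with the following property. Let $n\geq8$, $\delta\in(0,1)$, $H\geq1$, and let $\mathcal{V}\subseteq\mathbb{Z}^d\cap[-H,H]^d$ be nonempty. There is a protocol with inputs in $\mathcal{V}$, quota $Q=\mathrm{poly}(n,|\mathcal{V}|,1/\delta,\ln H)$ and messages of $O(\ln Q)$ bits, such that:

(a) (Secrecy) For $n/2\leq m\leq n$, the transcripts of two $m$-tuples with the same sum are within total variation distance $\delta$.

(b) (Validity) Let $T$ be any possible transcript of $\mathbf{v}_1,\ldots,\mathbf{v}_m$ with $m\leq n$. If the analyzer receives $Y$ with $\norm{Y-T}_1\leq tQ$ for an integer $0\leq t\leq c_0n$, then it outputs
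\begin{equation}
\sum_{i=1}^m\mathbf{v}_i+\sum_{\mathbf{v}\in\mathcal{V}}k_{\mathbf{v}}\mathbf{v},\qquad\text{where }k_{\mathbf{v}}\in\mathbb{Z}\text{ and }\sum_{\mathbf{v}}|k_{\mathbf{v}}|\leq8t.
\label{eq:valid}
\end{equation}
\end{thm}

Part (b) holds with certainty, even if the attacker knows all inputs and coins. The analyzer does not need to know $t$. Compared with an ideal validating aggregator, the attacker gains a factor of $8$ and the ability to subtract. The rest of this subsection constructs the protocol and proves the theorem.

\emph{1) Labels and groups.} Set
\[
s=\left\lceil10\ln\frac{n|\mathcal{V}|}{\delta}\right\rceil,\qquad K=\lfloor n/8\rfloor,\qquad N=Ks,\qquad M=16^s.
\]
The groups $1,\ldots,N$ are arranged in $s$ layers of $K$ groups. The label set is $\mathcal{L}=\mathcal{V}\times[M]$, and $\mathbf{v}_\lambda$ denotes the first component of a label $\lambda$. Each label has a set $S_\lambda$ containing one group from each layer.

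User $i$ draws $\lambda_i$ uniformly from $\{\mathbf{v}_i\}\times[M]$. The \emph{load} $\ell=\sum_i\mathbf{1}_{S_{\lambda_i}}\in\mathbb{Z}^N$ lists the sizes of the groups. Let $\Pi_m$ be the law of the load when $m$ users choose independent uniform groups in each layer.

\begin{lem}\label{lem:groups}
The sets $S_\lambda$ can be fixed so that:

(a) any $k\leq k_0:=\lfloor2^{-28}K\rfloor$ distinct labels cover at least $3sk/4$ groups;

(b) for every $n/2\leq m\leq n$ and all inputs $\mathbf{v}_1,\ldots,\mathbf{v}_m$, the law of $\ell$ is within total variation distance $3n2^{-s}$ of $\Pi_m$.
\end{lem}

The proof is in Appendix \ref{app:groups}.

\emph{2) States and links.} Let $p$ be the smallest prime above $\max\{N,10nH\}$, and regard the groups as nonzero elements of $\mathbb{F}_p$. Define the linear map
\[
\Phi:\mathbb{F}_p^{\mathcal{L}}\to\mathbb{F}_p^d\times\mathbb{F}_p^N,\qquad\Phi(e_\lambda)=(\mathbf{v}_\lambda,\mathbf{1}_{S_\lambda}).
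\]
It sends the label histogram $a=\sum_ie_{\lambda_i}$ to the input sum and the load, modulo $p$. For a vector $b\in\mathbb{F}_p^{\mathcal{L}}$ and a group $y$, let $b|_y$ keep the coordinates $\lambda$ with $y\in S_\lambda$ and set the others to zero.

Put $\kappa=\lfloor N/4\rfloor$. A \emph{state} of group $y$ is a pair $\xi_y=(A_y,h_y)$ of polynomials with coefficients in $\mathbb{F}_p^{\mathcal{L}}$, of degree at most $\kappa$ in each variable, such that:
\begin{itemize}
\item $A_y(X,X')=A_y(X',X)$, and the coefficients of $A_y$ lie in $\ker\Phi$;
\item $h_y(X)$ is univariate and $h_y=h_y|_y$.
\end{itemize}
Every pair of groups $y<z$ is a \emph{link}. Its \emph{value} is
\begin{equation}
\Big(A_y(z,\cdot)-A_z(y,\cdot),\quad h_y(z)-A_z(0,0)|_y,\quad h_z(y)-A_y(0,0)|_z\Big),
\label{eq:link}
\end{equation}
an element of $\Gamma=(\mathbb{F}_p^{\mathcal{L}})^{\kappa+3}$. The value is linear in $(\xi_y,\xi_z)$.

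For each $y\in S_\lambda$, a user with label $\lambda$ draws an independent uniform state subject to $h(0)=e_\lambda$. The state of the group is the sum of the states drawn for it. Given the labels, the group states are therefore independent. An empty group has state zero, and a nonempty group has a uniform state subject to
\begin{equation}
h_y(0)=a|_y.
\label{eq:h0}
\end{equation}
Equation \eqref{eq:h0} also holds for empty groups. The next two lemmas, proved in Appendix \ref{app:links}, describe what the links hide and what they enforce.

\begin{lem}\label{lem:mask}
Suppose that two tuples of labels have the same input sum and the same load, with at most $\kappa$ empty groups. Then they induce the same joint law of link values.
\end{lem}

\begin{lem}\label{lem:consistent}
Given arbitrary states $\xi_1,\ldots,\xi_N$, call a link \emph{broken} if its value is nonzero. Call a group \emph{bad} if more than $N/4$ of its links are broken, and \emph{good} otherwise. If at most $N/4$ groups are bad, then there is $b\in\ker\Phi$ such that $h_y(0)=b|_y$ for every good group $y$.
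\end{lem}

\emph{3) Sending a link value.} The members of two groups must reveal the value of their link without revealing their own contributions. We need a form of split-and-mix in which changing the result costs a constant fraction of one member's messages.

\begin{lem}\label{lem:code}
Let $\gamma=10^{-4}$, let $\Gamma$ be a finite abelian group, and let $0<\zeta\leq1/2$. For some $w=O(\ln(|\Gamma|/\zeta))$ there is a randomized map $\Enc:\Gamma\to\{0,1\}^w$ with the following properties, where encodings are added in $\mathbb{Z}^w$.

(a) If $\sum_ig_i\neq\sum_jg'_j$, then $\norm{\sum_i\Enc(g_i)-\sum_j\Enc(g'_j)}_1>\gamma w$ for all possible outcomes. The two sums may have different numbers of terms.

(b) For independent encodings, the law of $\sum_{i=1}^k\Enc(g_i)$ is within total variation distance $k\zeta$ of a law that depends only on $k$ and $\sum_ig_i$.
\end{lem}

The proof is in Appendix \ref{app:code}. We take $\zeta=\delta/(4nsN)$. Algorithm \ref{alg} gives the whole protocol. A \emph{legal execution} is a run of at most $n$ honest users, with any inputs in $\mathcal{V}$ and any coins of positive probability.

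\begin{algorithm}[t]
\caption{Hidden grouping method for summation}\label{alg}
\textbf{User with input} $\mathbf{v}\in\mathcal{V}$:
\begin{algorithmic}[1]
\STATE Draw $\lambda$ uniformly from $\{\mathbf{v}\}\times[M]$;
\FOR{each group $y\in S_\lambda$}
\STATE Send $Nw$ copies of the message $(\text{ticket},y)$;
\STATE Draw a uniform state $\xi=(A,h)$ of group $y$ with $h(0)=e_\lambda$;
\FOR{each group $z\neq y$}
\STATE Let $g$ be the value of link $\{y,z\}$ when $y$ has state $\xi$ and $z$ has state zero;
\STATE Draw $c\sim\Enc(g)$, and send $(\{y,z\},r)$ for every $r$ with $c_r=1$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\textbf{Analyzer with input} $Y$: find a legal execution whose transcript is closest to $Y$ in $\norm{\cdot}_1$, and return the sum of its inputs.
\end{algorithm}

A user sends at most $Q=2sNw$ messages. Since $|\mathcal{L}|$ is polynomial in $n|\mathcal{V}|/\delta$, the quota and the message length are as stated in Theorem \ref{thm:sum}.

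\begin{proof}[Proof of Theorem \ref{thm:sum}(a)]
The tickets are a function of $\ell$. Link $\{y,z\}$ receives $\ell_y+\ell_z$ encodings, and by linearity the encoded elements add up to its value. There are at most $nsN$ encodings in total, and they are independent given the users' labels and states. By Lemma \ref{lem:code}(b), the transcript is within distance $\delta/4$ of a fixed randomized function of the load and the link values.

Since $m\geq4K$, under $\Pi_m$ a fixed set $U$ of more than $N/4$ groups is entirely empty with probability at most $e^{-m|U|/K}\leq e^{-N}$. Hence more than $\kappa$ groups are empty with probability at most $(2/e)^N\leq(2/e)^s$.

Now take two input tuples with the same sum. By Lemma \ref{lem:groups}(b), their loads can be coupled to be equal and to have at most $\kappa$ empty groups, except with probability
\[
9n2^{-s}+(2/e)^s\leq\delta/2.
\]
On this event, Lemma \ref{lem:mask} lets us couple the link values to be equal as well. The distance between the transcripts is at most $\delta/4+\delta/2+\delta/4$.
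\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}(b)]
Mark the execution chosen by the analyzer with primes. The true execution is a candidate, so $\norm{T-T'}_1\leq2tQ=4tsNw$. Counting only the tickets gives
\begin{equation}
\norm{\ell-\ell'}_1\leq4ts.
\label{eq:tickets}
\end{equation}

Consider the states $\xi_y-\xi'_y$. A link is broken exactly when its values in the two executions differ. By Lemma \ref{lem:code}(a), at most $4tsN/\gamma$ links are broken, so at most $32ts/\gamma$ groups are bad. Choose $c_0\leq1$ so small that $1\leq t\leq c_0n$ implies $32t/\gamma<3k_0/4$. Then at most $N/4$ groups are bad. Take $b$ from Lemma \ref{lem:consistent} and put $c=a-a'-b$. By \eqref{eq:h0}, $c|_y=0$ for every good $y$. Thus $c_\lambda\neq0$ only if all groups in $S_\lambda$ are bad.

If $t=0$, no group is bad and $c=0$. If $t\geq1$, then $c$ has fewer than $k_0$ nonzero coordinates, because any $k_0$ labels cover at least $3sk_0/4$ groups. Since $b\in\ker\Phi$,
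\begin{equation}
\sum_\lambda c_\lambda\mathbf{1}_{S_\lambda}\equiv\ell-\ell',\qquad
\sum_\lambda c_\lambda\mathbf{v}_\lambda\equiv\sum_i\mathbf{v}_i-\sum_i\mathbf{v}'_i\pmod p.
\label{eq:cong}
\end{equation}
Represent each $c_\lambda$ by the integer of least absolute value. Lemma \ref{lem:rip} in Appendix \ref{app:tech}, the first congruence and \eqref{eq:tickets} give
\[
\sum_\lambda|c_\lambda|\leq\frac2s\norm{\ell-\ell'}_1\leq8t.
\]
The two sides of the second congruence now differ by at most $8tH+2nH<p$ in each coordinate. They are therefore equal over the integers, which proves \eqref{eq:valid}.
\end{proof}

\subsection{Application in DP Mean Estimation}

Let $\norm{\cdot}_\star$ be any norm on $\mathbb{R}^d$, and suppose that all inputs satisfy $\norm{\mathbf{x}}_\star\leq1$ and $\norm{\mathbf{x}}_2\leq R$. For $\mathbf{G}\sim\mathcal{N}(0,\mathbf{I})$, choose $\sigma$ and $\omega$ such that
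\[
\sigma=\frac{4R}{\epsilon}\sqrt{\ln\frac{25}{\delta}},\qquad\Prob(\norm{\mathbf{G}}_\star>\omega)\leq\frac{\delta}{20n}.
\]
Each user adds $\mathcal{N}(0,(2\sigma^2/n)\mathbf{I})$ to its input, rounds the result to a fine grid, and runs Algorithm \ref{alg}. The legal inputs are the grid points in a ball of $\norm{\cdot}_\star$.

\begin{thm}\label{thm:mean}
Let $n\geq8$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is an $(\epsilon,\delta)$-DP protocol such that, under any attack by $t\leq c_0n$ users, with probability at least $1-\delta/10$,
\begin{equation}
\norm{\hat{\mu}-\mu}_\star\leq17\eta+\frac{3\sigma\omega}{n}+\frac{12\eta\sigma\omega}{\sqrt{n}}.
\label{eq:mean}
\end{equation}
\end{thm}

The proof is in Appendix \ref{app:mean}. Once $n\geq\sigma^2\omega^2$, the malicious users cost $O(\eta)$ in every norm, which is the cost of lying about their inputs.

For counting queries, take the $\ell_\infty$ norm, $R=\sqrt{d}$ and $\omega=\sqrt{2\ln(40nd/\delta)}$. Then
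\begin{equation}
\norm{\hat{\mu}-\mu}_\infty\lesssim\eta+\left(\frac{\sqrt{d}}{n\epsilon}+\frac{\eta\sqrt{d}}{\epsilon\sqrt{n}}\right)\sqrt{\ln\frac{25}{\delta}\,\ln\frac{40nd}{\delta}}.
\end{equation}
If this bound exceeds $1$, or if $\eta>c_0$, the analyzer can simply output zero. Hence \eqref{eq:lower} is the minimax rate, up to logarithmic factors, throughout the range of Theorem \ref{thm:lower}. The privacy guarantee allows users to drop out entirely, but it relies on each participating honest user delivering all its messages. Theorem \ref{thm:loss} shows that a restriction of this kind is necessary.

\section{Conclusion}

A single shuffler with a message quota can compute a sum securely while limiting $t$ malicious users to the effect of $8t$ legal inputs. This determines the minimax error of counting queries under manipulation, up to logarithmic factors. Protocols whose privacy survives message loss can be worse by a factor of almost $\sqrt{d}$. Whether the optimal rate can be reached with communication polynomial in $d$ remains open.

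\newpage
\appendices

\section{Proof of Lemma \ref{lem:witness} and Theorem \ref{thm:lower}}\label{app:lower}

\textbf{Proof of Lemma \ref{lem:witness}.} Let $m=n-t$. Suppose that $t$ users hold $-\mathbf{1}$, the others hold $\mathbf{1}$, and all run $\mathcal{R}$. Depending on which $t$ users are declared malicious, the honest mean can be $\mathbf{1}$ or $(1-2t/m)\mathbf{1}$. With positive probability the output is within $\alpha$ of both, so $\alpha\geq t/m\geq\eta$.

Put $k=\lfloor\alpha n\rfloor+1$. Since $\alpha n\geq1$, we have $k\leq2\alpha n\leq n/4$. For each coordinate $j$ and each sign, define a world $(j,\pm)$ as follows. There are $k$ honest users with independent uniform inputs conditioned on $x_j=\pm1$. The other $m-k\geq n/2$ honest users hold $\mathbf{1}$. The honest mean has $\mu_j=\theta\pm k/m$, where $\theta=(m-k)/m$ and $k/m>\alpha$.

Let $\tilde{\mu}_j(Y)$ be a median of the analyzer's $j$-th output on $Y$. Define
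\[
\mathcal{A}_j^{\pm}=\left\{T:\ \pm(\tilde{\mu}_j(T+J)-\theta)>0\text{ for all multisets }J\text{ with }\norm{J}_1\leq tQ\right\}.
\]
In world $(j,\pm)$, whenever $T\notin\mathcal{A}_j^\pm$, the attacker can make the analyzer fail with probability at least $1/2$. Hence $T\in\mathcal{A}_j^\pm$ with probability at least $0.8$. Any $T\in\mathcal{A}_j^+$ and $T'\in\mathcal{A}_j^-$ satisfy $\norm{T-T'}_1>tQ$, since otherwise their pointwise maximum could be reached from both. Thus the $1$-Lipschitz function $f_j=\min\{tQ,\mathrm{dist}(\cdot,\mathcal{A}_j^-)\}$ satisfies
\[
\E_{j,+}f_j(T)-\E_{j,-}f_j(T)\geq0.6\,tQ.
\]

Move from $(j,-)$ to $(j,+)$ by switching the $k$ users one at a time. At step $i$, let $C_{j,i}$ be the messages of all honest users except the switched user and the $\lfloor n/2\rfloor$ users that form $B$. Put $f_{j,i}(W)=\E f_j(W+C_{j,i})$. This step changes the expectation of $f_j$ by
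\[
2\,\E\big[x_jf_{j,i}(B+\mathcal{R}(\mathbf{x}))\big].
\]
The function $F_j=(1/k)\sum_if_{j,i}$ is $1$-Lipschitz and takes values in $[0,tQ]$. It satisfies $\E[x_jF_j(B+\mathcal{R}(\mathbf{x}))]\geq0.3\,tQ/k$. Summing over $j$ and using $k\leq2\alpha n$ gives \eqref{eq:witness}.

\textbf{Proof of Theorem \ref{thm:lower}.} We may assume $\alpha\leq1/8$. Let $\mathbf{x}'$ be an independent copy of $\mathbf{x}$, and put $W=B+\mathcal{R}(\mathbf{x})$ and $W'=B+\mathcal{R}(\mathbf{x}')$. These transcripts have at least $n/2$ users. Therefore
\[
Z=\langle\mathbf{x},F(W)-\E F(W)\rangle\quad\text{and}\quad Z'=\langle\mathbf{x},F(W')-\E F(W)\rangle
\]
are $(\epsilon,\delta)$-close. Both are bounded by $dtQ$, and $\E Z=\Delta$, $\E Z'=0$.

Deleting one user changes $F_j$ by at most $Q$. By Lemma \ref{lem:facts}(3) and the range of $F_j$, we have $\Var F_j(W')\leq Q^2\min\{n,t^2\}$. Since $\mathbf{x}$ is independent of $W'$, it follows that $\E|Z'|\leq Q\sqrt{d}\min\{\sqrt{n},t\}$. Lemma \ref{lem:facts}(4) and $\delta\leq\epsilon/\sqrt{nd}$ give
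\[
\Delta\leq2\epsilon Q\sqrt{d}\min\{\sqrt{n},t\}+2\delta dtQ\leq4\epsilon Q\sqrt{d}\min\{\sqrt{n},t\}.
\]
By \eqref{eq:witness}, $\alpha\gtrsim\max\{\eta\sqrt{d}/(\epsilon\sqrt{n}),\sqrt{d}/(n\epsilon)\}$. Together with $\alpha\geq\eta$, this proves \eqref{eq:lower}.

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

Assume $\alpha\leq1/8$ and take $F$ from Lemma \ref{lem:witness}. Order the slots of $\mathcal{R}(\mathbf{x})$ uniformly at random, and let $W_l$ be $B$ plus the first $l$ slots. Since $W_0$ is independent of $\mathbf{x}$,
\[
\Delta=\sum_{l=1}^Q\Delta_l,\qquad\Delta_l=\E\langle\mathbf{x},F(W_l)-F(W_{l-1})\rangle.
\]
Each $\Delta_l$ is at most $d$, so the terms with $l\leq Q/d$ contribute at most $Q$.

Fix $l>Q/d$ and put $r=\sqrt{2d\ln(nd^2)}$. For a message $y$ in $W$, let $D(W,y)=F(W)-F(W-y)\in[-1,1]^d$. Define
\[
\Psi(\mathbf{x},W)=\min\Big\{d,\ \frac1l\sum_{y\in W}\big(\langle\mathbf{x},D(W,y)\rangle-r\big)_+\Big\},
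\]
where the sum counts multiplicities. Given the set of the first $l$ slots, the last slot is uniform among them. So $\Delta_l$ is the expected average of $\langle\mathbf{x},D(W_l,y)\rangle$ over these slots, with empty slots counted as zero. It follows that $\Delta_l\leq r+\E\Psi(\mathbf{x},W_l)$.

Let $W'_l$ be formed in the same way from an independent input $\mathbf{x}'$. It has at most $nQ$ messages and is independent of $\mathbf{x}$. By Hoeffding's inequality,
\[
\E\Psi(\mathbf{x},W'_l)\leq\frac{nQ}{l}\,d\,e^{-r^2/(2d)}\leq1.
\]
Loss tolerance and Lemma \ref{lem:facts}(4) give $\E\Psi(\mathbf{x},W_l)\leq3+2\delta d\leq3+2\sqrt{d}$. Therefore
\[
\Delta\leq Q(r+4+2\sqrt{d})\lesssim Q\sqrt{d\ln(nd)}.
\]
Comparing this with \eqref{eq:witness} proves \eqref{eq:loss}.

\section{Proof of Lemma \ref{lem:groups}}\label{app:groups}

Choose the group of each label in each layer independently and uniformly. We show that each property fails with probability at most $1/4$. Note that $s\geq20$ and $2^s\geq(n|\mathcal{V}|)^6$, so $|\mathcal{L}|\leq32^s$.

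\textbf{Proof of (a).} Reveal the $ks$ groups of $k$ fixed labels in turn. Each repeats an earlier group with conditional probability at most $k/K\leq2^{-28}$. More than $ks/4$ repeats occur with probability at most $2^{ks}2^{-7ks}$. A union bound over the sets of labels gives a failure probability of at most $\sum_{k\geq1}32^{ks}2^{-6ks}\leq1/4$.

\textbf{Proof of (b).} We begin with one layer. Let $X,X'$ be uniform in $[K]^m$, equal in their first $j$ entries and otherwise independent. Let $\pi$ be the law of the histogram $\hist X$, and define
\[
\theta_j=\E\left[\frac{\mathbf{1}(\hist X'=\hist X)}{\pi(\hist X)}\right].
\]
A uniform sequence conditioned to have the same histogram as $X$ is a uniformly random rearrangement of $X$. By Bayes' rule, for a uniform permutation $\tau$ of $[m]$,
\[
\theta_j=K^j\,\Prob(X_{\tau(i)}=X_i\text{ for all }i\leq j).
\]
The edges $i\to\tau(i)$, $i\leq j$, form disjoint paths and cycles. If there are $C$ cycles, the equalities hold with probability $K^{C-j}$. Hence $\theta_j=\E K^C$.

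Reveal $\tau(1),\tau(2),\ldots$ in order. At step $i$, exactly one of the $m-i+1$ unused values closes a cycle, namely the start of the path that ends at $i$. So
\[
\theta_j=\prod_{i=1}^j\left(1+\frac{K-1}{m-i+1}\right).
\]
The factors are nondecreasing in $i$, and $K\leq m$. Therefore
\begin{equation}
\theta_j\leq\theta_m^{j/m}=\binom{m+K-1}{m}^{j/m}\leq4^j.
\label{eq:theta}
\end{equation}

Now fix the inputs. Let $P$ be the law of the load given the sets $S_\lambda$, and let $P_0$ be the same law conditioned on the users drawing distinct labels. Then $\TV(P,P_0)\leq n^2/M$.

Draw two independent tuples of distinct labels, and let $j$ be the number of labels that occur in both. Each label of the second tuple falls in the first with conditional probability at most $n/(M-n)\leq2n/M$. The layers are independent, so averaging over the sets $S_\lambda$ and using \eqref{eq:theta} gives
\[
1+\E\chi^2(P_0\,\|\,\Pi_m)=\E\theta_j^s\leq\E4^{sj}\leq\left(1+\frac{2n4^s}{M}\right)^n\leq1+4n^24^{-s}.
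\]
Since $\TV\leq\frac12\sqrt{\chi^2}$, we get $\E\TV(P,\Pi_m)\leq2n2^{-s}$.

Changing one of the $|\mathcal{V}|M$ sets changes $\TV(P,\Pi_m)$ by at most $n/M$, which bounds the probability that its label is drawn. By Lemma \ref{lem:facts}(3),
\[
\Prob\big(\TV(P,\Pi_m)>3n2^{-s}\big)\leq\exp(-2\cdot4^s/|\mathcal{V}|)\leq\exp(-2^{s+1}).
\]
There are at most $n|\mathcal{V}|^n\leq\exp(2^s)$ input tuples, so a union bound finishes the proof.

\section{Proof of Lemma \ref{lem:mask} and Lemma \ref{lem:consistent}}\label{app:links}

\textbf{Proof of Lemma \ref{lem:mask}.} Let $a,a'$ be the two label histograms. Then $b=a'-a\in\ker\Phi$. Let $U$ be the common set of empty groups, and put $q(X)=\prod_{u\in U}(1-X/u)$. This polynomial has degree at most $\kappa$, vanishes on $U$, and has $q(0)=1$. To the state of each group $y$, add the state
\[
A_y(X,X')=q(y)q(X)q(X')\,b,\qquad h_y(X)=q(X)\,b|_y.
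\]
If $y\in U$, this state is zero, because $q(y)=0$ and $a|_y=a'|_y=0$. If $y\notin U$, adding it maps the states with $h_y(0)=a|_y$ bijectively onto those with $h_y(0)=a'|_y$. The shift therefore carries the first law of the states to the second. Substitution in \eqref{eq:link} shows that the added states give every link the value zero. By linearity, the shift changes no link value.

\textbf{Proof of Lemma \ref{lem:consistent}.} Let $y\neq z$ be good. At least $N/2-2>\kappa$ other groups $u$ have unbroken links to both. For each of them, symmetry and the first component of \eqref{eq:link} give
\[
A_y(z,u)=A_y(u,z)=A_u(y,z)=A_u(z,y)=A_z(u,y)=A_z(y,u).
\]
Polynomials of degree at most $\kappa$ that agree at more than $\kappa$ points are equal. Hence
\begin{equation}
A_y(z,\cdot)=A_z(y,\cdot)\quad\text{for all good }y,z.
\label{eq:agree}
\end{equation}

Choose a set $I$ of $\kappa+1$ good groups. Let $\beta_u$ be the Lagrange coefficients such that $f(0)=\sum_{u\in I}\beta_uf(u)$ whenever $\deg f\leq\kappa$. The polynomial $g(X)=\sum_{u\in I}\beta_uA_u(X,0)$ has coefficients in $\ker\Phi$. By \eqref{eq:agree}, every good $z$ satisfies
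\[
g(z)=\sum_{u\in I}\beta_uA_z(u,0)=A_z(0,0).
\]
A good group $y$ has unbroken links to at least $N/2-1>\kappa$ good groups $z$. For each of them, \eqref{eq:link} gives $h_y(z)=A_z(0,0)|_y=g(z)|_y$. Thus $h_y=g|_y$, and $b=g(0)$ has the required property.

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

Take $w=\lceil C\ln(|\Gamma|/\zeta)\rceil$ for a large absolute constant $C$, and a prime $P\in[2^{w/50},2^{w/50+1}]$. The group $\mathbb{G}=\mathbb{Z}_P\times\Gamma$ then has at most $2^{w/20}$ elements. Draw $u_1,\ldots,u_w$ independently and uniformly from $\mathbb{G}$, and put $\Lambda(c)=\sum_rc_ru_r$ for $c\in\mathbb{Z}^w$. We will fix $\Lambda$ and let $\Enc(g)$ be uniform on
\[
\{c\in\{0,1\}^w:\Lambda(c)=(0,g)\}.
\]

\textbf{Proof of (a).} There are at most $(3e/\gamma)^{\gamma w}\leq2^{w/500}$ nonzero integer vectors with $\ell_1$ norm at most $\gamma w$. Each is nonzero modulo $P$, so the first component of its image is uniform. With probability at least $3/4$, none has first component zero. The difference in (a) has first component zero, and it is a nonzero vector because its second component is nonzero. Its norm therefore exceeds $\gamma w$.

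\textbf{Proof of (b).} Let $c,c'$ be independent and uniform on $\{0,1\}^w$, and put $z=c+c'$. Given $z$, the vector $c$ is uniform on $2^{j}$ points, where $j$ is the number of ones in $z$. Also $\E2^{-j}=(3/4)^w$. Distinct binary vectors differ by $\pm1$ in some coordinate, so they collide under $\Lambda$ with probability $1/|\mathbb{G}|$. Let $U$ be independent and uniform on $\mathbb{G}$. By Lemma \ref{lem:facts}(2) and the inequalities of Jensen and Markov, with probability at least $1/2$,
\[
\TV\big((z,\Lambda(c)),(z,U)\big)\leq\beta:=\sqrt{|\mathbb{G}|(3/4)^w}.
\]
Fix a map $\Lambda$ that satisfies this and (a). Each value of $\Lambda(c)$ has probability within $\beta$ of $1/|\mathbb{G}|$. Since $\beta<1/|\mathbb{G}|$, the map $\Enc$ is well defined.

For $g,g'\in\mathbb{G}$ and a set $S$, write $\nu=\Prob(z\in S,\Lambda(z)=g+g')$. The linearity of $\Lambda$ and the independence of $c,c'$ give
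\begin{align*}
\left|\Prob(z\in S,\Lambda(c)=g,\Lambda(c')=g')-\nu/|\mathbb{G}|\right|&\leq\beta,\\
\left|\Prob(\Lambda(c)=g,\Lambda(c')=g')-1/|\mathbb{G}|^2\right|&\leq2\beta.
\end{align*}
Hence $\Prob(z\in S\mid\Lambda(c)=g,\Lambda(c')=g')$ is within $3\beta|\mathbb{G}|^2$ of $|\mathbb{G}|\nu$, which depends on $g,g'$ only through their sum. For $g_1,g_2\in\Gamma$, it follows that
\[
\TV\big(\Enc(g_1)+\Enc(g_2),\ \Enc(g_1+g_2)+\Enc(0)\big)\leq6\beta|\mathbb{G}|^2\leq6\cdot2^{-0.08w}\leq\zeta.
\]
Applying this $k-1$ times replaces $g_1,\ldots,g_k$ by $\sum_ig_i,0,\ldots,0$, which proves (b).

\section{Proof of Theorem \ref{thm:mean}}\label{app:mean}

Put $\delta_0=\delta/20$, $\sigma_0=\sigma\sqrt{2/n}$ and $\rho=2+\sigma_0\omega$. Choose $\tau>0$ so small that $n\tau\sqrt{d}/\sigma_0\leq\delta_0$, and that $\norm{\mathbf{u}}_\infty\leq\tau$ implies $\norm{\mathbf{u}}_\star\leq\min\{1,\sigma\omega/n\}$. Apply Theorem \ref{thm:sum} with secrecy parameter $\delta_0$ to
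\[
\mathcal{V}=\{\mathbf{v}\in\mathbb{Z}^d:\norm{\tau\mathbf{v}}_\star\leq\rho\}.
\]
User $i$ draws a standard Gaussian $\mathbf{G}_i$, and computes $\mathbf{Z}_i=\mathbf{x}_i+\sigma_0\mathbf{G}_i$ and $\mathbf{v}_i=\lfloor\mathbf{Z}_i/\tau\rfloor$ coordinatewise. It submits $\mathbf{v}_i$ if $\mathbf{v}_i\in\mathcal{V}$, and zero otherwise. The estimate $\hat{\mu}$ is $\tau/n$ times the output of the analyzer. With probability at least $1-\delta_0$, every honest user has $\norm{\mathbf{G}_i}_\star\leq\omega$, and then every $\mathbf{v}_i$ lies in $\mathcal{V}$.

\textbf{Privacy.} Let $m\geq n/2$. By Theorem \ref{thm:sum}(a), the transcript is within distance $2\delta_0$ of a fixed randomized function of
\[
\sum_{i=1}^m\mathbf{v}_i=\Big\lfloor\frac1\tau\Big(\mathbf{Z}_1+\tau\sum_{i\geq2}\mathbf{v}_i\Big)\Big\rfloor.
\]
Given $\mathbf{Z}_2,\ldots,\mathbf{Z}_m$, the vectors $\mathbf{Z}_1+\tau\sum_{i\geq2}\mathbf{v}_i$ and $\sum_i\mathbf{Z}_i$ are Gaussian with covariance $\sigma_0^2\mathbf{I}$. Their means are within $n\tau\sqrt{d}$, so their laws are within distance $\delta_0$.

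The transcript is thus within $3\delta_0$ of a post-processing of $\sum_i\mathbf{Z}_i$. This sum has sensitivity $2R$ and noise variance $m\sigma_0^2\geq\sigma^2$, so it is $(\epsilon,\delta_0)$-DP by Lemma \ref{lem:facts}(1). Neighboring transcripts are therefore $(\epsilon,\delta_0+3(1+e)\delta_0)$-close, and the second parameter is at most $\delta$.

\textbf{Accuracy.} With probability at least $1-2\delta_0$, all $\mathbf{v}_i$ are legal and $\norm{\sum_i\mathbf{G}_i}_\star\leq\sqrt{m}\,\omega$. The noise then has norm at most $\sqrt2\sigma\omega$, and the rounding errors add at most $\sigma\omega$. By Theorem \ref{thm:sum}(b), the attack adds at most $8t\rho$. Since $(1/n)\sum_i\mathbf{x}_i=(1-\eta)\mu$,
\[
\norm{\hat{\mu}-\mu}_\star\leq\eta+\frac{(1+\sqrt2)\sigma\omega}{n}+8\eta\left(2+\sigma\omega\sqrt{2/n}\right),
\]
which implies \eqref{eq:mean}.

\section{Technical Lemma}\label{app:tech}

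The following is the argument of \cite{berinde}, carried out modulo $p$. For $c\in\mathbb{F}_p$, let $|c|$ be the least absolute value of an integer representative. This quantity satisfies the triangle inequality.

\begin{lem}\label{lem:rip}
Under Lemma \ref{lem:groups}(a), every $c\in\mathbb{F}_p^{\mathcal{L}}$ with at most $k_0$ nonzero coordinates satisfies
\[
\sum_{y=1}^N\Big|\sum_{\lambda:\,y\in S_\lambda}c_\lambda\Big|\geq\frac s2\sum_\lambda|c_\lambda|.
\]
\end{lem}
\begin{proof}
List the nonzero coordinates so that $|c_1|\geq|c_2|\geq\cdots$. Let $r_i$ be the number of groups of the $i$-th label that belong to an earlier label. In each group, keep the earliest label and subtract the others by the triangle inequality. This bounds the left side from below by $\sum_i(s-2r_i)|c_i|$. Expansion gives $\sum_{i\leq k}r_i\leq sk/4$ for every prefix of the list. Since $|c_i|$ is nonincreasing, summation by parts gives $\sum_ir_i|c_i|\leq(s/4)\sum_i|c_i|$.
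\end{proof}

\end{document}
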